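\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\FC}{\mathrm{FC}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zm}{\mathbb{Z}_{-}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tZ}{\widetilde{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}

\begin{document}

\title{\textbf{A short proof of the memory and forecasting capacity bounds for nonlinear recurrent networks}}
\author{Claude}
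\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gonon, Grigoryeva, and Ortega bounded the memory and the forecasting capacity of a nonlinear recurrent network by its number of neurons times a constant that depends only on the autocovariance of the stationary input. We derive their theorem from one observation. Up to normalization, the capacities at the individual lags are the diagonal entries of a Gram matrix whose rank is at most the number of neurons and which is dominated by the autocovariance matrix of the input. The proof inverts no matrix, so both invertibility hypotheses of the original theorem can be dropped, and it gives the same bound for the sum of the two capacities. We also prove in a few lines, without assuming diagonalizability, that the memory capacity of a linear network with white noise input is the rank of its controllability matrix. Finally, we show that the constant in the general bound cannot be lowered.
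\end{abstract}

\medskip

\noindent\textbf{Key Words:} memory capacity, forecasting capacity, recurrent network, reservoir computing, Gram matrix, controllability.

\section{Introduction}

The {\bfi memory capacity} of Jaeger \cite{Jaeger} measures how well the past inputs of a recurrent network can be recovered from its present state. Each past input is regressed on the state, and the explained fractions of variance are added up. The same sum over future inputs is the {\bfi forecasting capacity}, studied by Marzen \cite{Marzen} for linear networks. With independent inputs, the memory capacity is at most the number $N$ of neurons \cite{Jaeger}. With correlated inputs it can be much larger.

Gonon, Grigoryeva, and Ortega \cite[Theorem 3.4]{GGO} proved a bound for general nonlinear networks and second-order stationary inputs. Each capacity is at most $N\rho(H)/\gamma(0)$, where $\gamma(0)$ is the variance of the input and $\rho(H)$ is the spectral radius of its autocovariance matrix. Their proof solves the regressions explicitly, passes to an isomorphic system with standardized states, and whitens the inputs with an inverse matrix square root. It then estimates the two capacities separately and concludes with Gershgorin's theorem and a result on Toeplitz spectra. This requires the covariance matrices of both the states and the inputs to be invertible. A second result \cite[Theorem 4.4]{GGO} identifies the memory capacity of a linear network driven by white noise with the rank of its controllability matrix, provided that a reduced connectivity matrix is diagonalizable with non-zero eigenvalues.

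The other short arguments that we know of require orthogonal targets, which for these capacities means uncorrelated inputs. Dambre, Verstraeten, Schrauwen, and Massar \cite{Dambre} view capacities as squared norms of projections and apply Bessel's inequality and Parseval's identity; see also \cite{Polloreno}. For linear networks, Ballarin, Grigoryeva, and Ortega \cite[Proposition 2.2]{BGO} treat the case of an invertible state covariance by a trace computation, and Jeon and Kim \cite[Proposition 4]{JK} obtain an upper bound in the singular case from Bessel's inequality.

The main contribution of this paper is {\it a proof of the general bound in which neither the states nor the inputs are orthonormalized}. Let $K$ be the covariance matrix of the best reconstructions, from a single state, of the inputs in a window around it. Then $K$ has at most $N$ non-zero eigenvalues, none of them exceeds $\rho(H)$, and the trace of $K$ is $\gamma(0)$ times the sum of the capacities in the window. The bound follows, for memory and forecasting together.

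The ingredients have precedents. For independent inputs and orthonormal targets, $K$ is the memory operator that Cui, Nakajima, and Aihara \cite{CNA} use to optimize input encodings. Our estimate of its trace is a weak form of the optimality of principal components \cite{Rao,Darroch,OK}, and for $N=1$ it is the extension of Bessel's inequality to non-orthogonal vectors that goes back to Boas \cite{Boas}. The comparison of $\rho(H)$ with the spectral density is a textbook computation \cite{BD,Gray}. What we add is the observation that this matrix, taken over a two-sided window of correlated inputs, yields the whole theorem. None of these results, and no result of \cite{GGO}, is assumed in the proofs.

The contents are as follows:
\begin{itemize}
\item Section \ref{setting} fixes the notation and the stationarity hypotheses.
\item Section \ref{bounds} defines the capacities and states Theorem \ref{main}, which contains all of \cite[Theorem 3.4]{GGO}.
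\item Section \ref{linear} deals with linear networks. Theorem \ref{rank theorem} contains all of \cite[Theorem 4.4]{GGO}. Proposition \ref{sharp}, on which neither theorem depends, concerns the sharpness of the bounds.
\item Section \ref{conclusions} concludes, and the appendices in Section \ref{appendices} contain the proofs.
\end{itemize}

\section{Recurrent networks driven by stationary inputs}
\label{setting}

Write $\Zm=\{0,-1,-2,\ldots\}$. A {\bfi state map} $F:D_N\times D\longrightarrow D_N$, with $D_N\subset\R^N$ and $D\subset\R$, defines a recurrent network through the equation
\begin{equation}
\label{state}
\mathbf{x}_t=F(\mathbf{x}_{t-1},z_t),\qquad t\in\Zm .
\end{equation}
Its outputs are affine {\bfi readouts} $\bW^\top\mathbf{x}_t+a$. The {\bfi echo state property} means that \eqref{state} has exactly one solution for each input sequence. Delaying a solution gives a solution for the delayed input, so the resulting filter commutes with delays.

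\paragraph{Input and state processes.} Let $\bZ=(Z_t)_{t\in\Zm}$ be a $D$-valued process along whose paths $F$ has the echo state property, and let $\bX=(\bX_t)_{t\in\Zm}$ be the corresponding state process. Our standing hypothesis is the following part of the conditions in \cite[Definition 3.1]{GGO}.
\begin{description}
\item[(S)] All $Z_t$ and $\bX_t$ are square-integrable. For each $\tau\in\Zm$, the covariance matrices of the vectors $(\bX_t,Z_{t+\tau})$ and $(\bX_{t+\tau},Z_t)$ do not depend on $t\in\Zm$. The variance $\gamma(0):=\mathrm{Var}(Z_t)$ is positive.
\end{description}
We set
\[
\Gamma_{\bX}:=\mathrm{Cov}(\bX_t,\bX_t)\qquad\text{and}\qquad r:=\rank\Gamma_{\bX}\le N .
\]

\paragraph{Autocovariances.} The input is {\bfi second-order stationary} if its mean is constant and $\mathrm{Cov}(Z_s,Z_t)=\gamma(s-t)$ for an even function $\gamma:\mathbb{Z}\longrightarrow\R$, its {\bfi autocovariance function}. It is a {\bfi white noise} if, moreover, $\gamma(h)=0$ for $h\neq0$.

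For $L\in\Zm$, let $H^L:=(\gamma(j-k))_{0\le j,k\le -L}$ be the covariance matrix of $(Z_0,Z_{-1},\ldots,Z_L)$. Its spectral radius $\rho(H^L)$ is the maximum of $\bv^\top H^L\bv$ over unit vectors $\bv$. Padding $\bv$ with zeros shows that this maximum does not decrease as $L\to-\infty$. Hence
\begin{equation}
\label{rho}
\rho(H):=\lim_{L\to-\infty}\rho(H^L)=\sup\left\{\bv^\top H^L\bv\;:\;L\in\Zm,\ \|\bv\|=1\right\}\in(0,\infty].
\end{equation}
We use the convention $0\cdot\infty=0$.

\section{A joint bound for the memory and forecasting capacities}
\label{bounds}

The following definition is that of \cite{GGO}, written in terms of the state process.

\begin{definition}
\label{capacities}
Assume {\bf (S)} and let $\tau\in\Zm$. The $\tau$-lag {\bfi memory} and {\bfi forecasting capacities} are
\begin{align*}
\MC_\tau&:=1-\frac{1}{\gamma(0)}\min_{\bW\in\R^N,\,a\in\R}\E\left[\left(Z_{t+\tau}-\bW^\top\bX_t-a\right)^2\right],\\
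\FC_\tau&:=1-\frac{1}{\gamma(0)}\min_{\bW\in\R^N,\,a\in\R}\E\left[\left(Z_{t}-\bW^\top\bX_{t+\tau}-a\right)^2\right].
\end{align*}
The {\bfi total capacities} are $\MC:=\sum_{\tau\le0}\MC_\tau$ and $\FC:=\sum_{\tau\le-1}\FC_\tau$.
\end{definition}

Minimizing over $a$ turns each expectation into a variance, so by {\bf (S)} these numbers do not depend on $t\in\Zm$. We can now state the main theorem.

\begin{theorem}
\label{main}
Assume {\bf (S)} and let $r=\rank\Gamma_{\bX}$.
\begin{description}
\item[(i)] For every $\tau\in\Zm$, both $\MC_\tau$ and $\FC_\tau$ lie in $[0,1]$.
\item[(ii)] If $\bZ$ is second-order stationary, then
\begin{equation}
\label{bound rho}
\MC+\FC\le\frac{r}{\gamma(0)}\,\rho(H)\le r\Bigg(1+\frac{2}{\gamma(0)}\sum_{j=1}^\infty|\gamma(j)|\Bigg).
\end{equation}
\item[(iii)] If, in addition, $\gamma$ is absolutely summable, then $\bZ$ has the continuous spectral density
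\begin{equation}
\label{density}
f(\lambda)=\frac{1}{2\pi}\sum_{h\in\mathbb{Z}}e^{-ih\lambda}\gamma(h),\qquad\lambda\in[-\pi,\pi],
\end{equation}
and its maximum $M_f$ satisfies
\begin{equation}
\label{bound f}
\MC+\FC\le\frac{2\pi r}{\gamma(0)}\,M_f\le r\Bigg(1+\frac{2}{\gamma(0)}\sum_{j=1}^\infty|\gamma(j)|\Bigg).
\end{equation}
\end{description}
\end{theorem}

Theorem 3.4 of \cite{GGO} assumes that $\Gamma_{\bX}$ is invertible, so that $r=N$, and that every $H^L$ is invertible. It gives \eqref{bound rho} and \eqref{bound f} for $\MC$ and for $\FC$ separately. Both capacities are nonnegative by {\bf (i)}, so that theorem is a special case of Theorem \ref{main}.

For a white noise we have $\rho(H)=\gamma(0)$, and therefore
\begin{equation}
\label{white}
\MC+\FC\le r\le N .
\end{equation}
This includes Jaeger's bound for independent inputs.

\section{The capacities of linear systems}
\label{linear}

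Consider now the state map
\begin{equation}
\label{linear map}
F(\mathbf{x},z)=A\mathbf{x}+\bC z,\qquad A\in\R^{N\times N},\quad\bC\in\R^N,\quad\rho(A)<1,
\end{equation}
and a second-order stationary input with values in a compact set $D$. The condition on the spectral radius is weaker than the condition $\sigma_{\max}(A)<1$ on the largest singular value used in \cite{GGO}. As in that paper, where the states are confined to a compact set, the echo state property refers here to bounded state sequences.

Iterating \eqref{state} gives $\mathbf{x}_t=\sum_{j=0}^{n-1}A^j\bC z_{t-j}+A^n\mathbf{x}_{t-n}$, and the powers of $A$ decay geometrically. Hence there is exactly one bounded solution,
\begin{equation}
\label{series}
\bX_t=\sum_{j=0}^\infty A^j\bC\,Z_{t-j}.
\end{equation}
The series converges uniformly, so covariances can be computed term by term from $\gamma$. In particular, {\bf (S)} holds as soon as $\gamma(0)>0$, which we assume.

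\subsection{The white noise case}

Let $R(A,\bC):=(\bC\,|\,A\bC\,|\cdots|\,A^{N-1}\bC)$ be the {\bfi controllability matrix} and let $X\subset\R^N$ be its column space.

\begin{theorem}
\label{rank theorem}
Let the system \eqref{linear map} be driven by a white noise with values in a compact set.
\begin{description}
\item[(i)] $\ker\Gamma_{\bX}=\ker R(A,\bC)^\top$. In particular, $r=\rank R(A,\bC)$.
\item[(ii)] $\MC=\rank R(A,\bC)$ and $\FC=0$.
\item[(iii)] Let $i_X:X\hookrightarrow\R^N$ be the inclusion and $\pi_X:\R^N\longrightarrow X$ any linear projection onto $X$. Set $\overline{A}:=\pi_XA\,i_X$ and $\overline{\bC}:=\pi_X\bC$. The system $\overline{F}(\mathbf{x},z):=\overline{A}\mathbf{x}+\overline{\bC}z$ on $X$ satisfies the equivariance relation $i_X\overline{F}(\mathbf{x},z)=F(i_X\mathbf{x},z)$ and has the echo state property. Its controllability matrix has rank $r$ and its state covariance matrix is invertible.
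\end{description}
\end{theorem}

Parts {\bf (i)}, {\bf (ii)}, and {\bf (iii)} cover, respectively, parts (i), (v), and (ii)--(iv) of \cite[Theorem 4.4]{GGO}. We do not need the input to be strictly stationary, nor $\overline{A}$ to be diagonalizable or invertible. The proof of {\bf (ii)} is the Parseval argument of \cite{Dambre}, applied to the span of the states. It does not use the reduced system, and {\bf (iii)} is included only to recover the complete original statement.

\subsection{Sharpness of the bounds}

Section 4.3 of \cite{GGO} asks whether the bounds remain sharp for correlated inputs, and reports experiments in which they are not attained. The next result shows that the bound on the memory capacity is then never attained, although its constant is the best possible.

\begin{proposition}
\label{sharp}
Let $\bZ$ be second-order stationary, with $\gamma$ absolutely summable and $\gamma(0)>0$.
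\begin{description}
\item[(i)] If $\bZ$ is not a white noise, then $\MC<2\pi rM_f/\gamma(0)$ for every system, linear or not, that satisfies {\bf (S)} with $r\ge1$.
\item[(ii)] Suppose that $\bZ$ takes values in a compact set, and that either $N$ is even or $f$ attains its maximum at $0$ or $\pi$. Then the supremum of $\MC$ over the $N$-dimensional systems \eqref{linear map} with $\sigma_{\max}(A)<1$ is $2\pi NM_f/\gamma(0)$.
\end{description}
\end{proposition}

By \eqref{bound f}, the forecasting capacity tends to zero along any sequence of systems that approaches this supremum. For one neuron and an exponential autocovariance, both this effect and the value of the supremum can be read from the explicit formulas in \cite{Marzen}.

\section{Conclusions}
\label{conclusions}

The capacity bounds of \cite{GGO} follow from the fact that {\it the trace of a Gram matrix is at most its rank times its largest eigenvalue}. The network limits the rank and the input limits the eigenvalue. Singular covariance matrices need no separate treatment, and a single bound covers memory and forecasting together. For linear networks with white noise inputs, Parseval's identity turns the bound into an equality, and the rank in question is that of the controllability matrix.

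\section{Appendices}
\label{appendices}

Inner products and norms of random variables are those of $L^2$. We write $\tZ_t:=Z_t-\E[Z_t]$ and denote by $P_s$ the orthogonal projection onto
\[
S_s:=\left\{\bW^\top(\bX_s-\E[\bX_s])\;:\;\bW\in\R^N\right\},\qquad s\in\Zm .
\]
The rank of the Gram matrix of finitely many vectors is the dimension of their span. In particular, $\dim S_s=\rank\Gamma_{\bX}=r$.

\subsection{Proof of Theorem \ref{main}}

\noindent{\bf (i)} The best intercept $a$ removes the means. The minimum of $\E[(Z_t-\bW^\top\bX_s-a)^2]$ is therefore the squared distance from $\tZ_t$ to $S_s$, which is $\gamma(0)-\|P_s\tZ_t\|^2$. Thus, for $s,t\in\Zm$,
\begin{equation}
\label{projection}
\frac{\|P_s\tZ_t\|^2}{\gamma(0)}=
\begin{cases}
\MC_{t-s}&\text{if }t\le s,\\
\FC_{s-t}&\text{if }t\ge s.
\end{cases}
\end{equation}
This number lies in $[0,1]$ because $P_s$ does not increase norms.

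\medskip

\noindent{\bf (ii)} Fix $n\ge1$ and let $K$ be the Gram matrix of the vectors $P_{-n}\tZ_{-j}$, $0\le j\le2n$. They all lie in $S_{-n}$, so $K$ has at most $r$ non-zero eigenvalues. None of these exceeds $\rho(H)$, since for every unit vector $\bv\in\R^{2n+1}$,
\[
\bv^\top K\bv=\Big\|P_{-n}\sum_jv_j\tZ_{-j}\Big\|^2\le\Big\|\sum_jv_j\tZ_{-j}\Big\|^2=\bv^\top H^{L}\bv\le\rho(H),\qquad L=-2n .
\]
Reading the diagonal of $K$ from \eqref{projection}, we obtain
\[
\gamma(0)\Bigg(\sum_{\tau=-n}^{0}\MC_\tau+\sum_{\tau=-n}^{-1}\FC_\tau\Bigg)=\trace K\le r\,\rho(H).
\]
Letting $n\to\infty$ proves the first inequality in \eqref{bound rho}. The second is trivial if $\sum_j|\gamma(j)|=\infty$, and otherwise it follows from \eqref{chain} below.

\medskip

\noindent{\bf (iii)} The series \eqref{density} converges uniformly, so $f$ is continuous and $\gamma(h)=\int_{-\pi}^\pi e^{ih\lambda}f(\lambda)\,d\lambda$. By dominated convergence, $2\pi f(\lambda)$ is the limit of
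\[
\sum_{|h|<n}\Big(1-\frac{|h|}{n}\Big)e^{-ih\lambda}\gamma(h)=\frac1n\,\E\Bigg[\Big|\sum_{j=0}^{n-1}e^{-ij\lambda}\tZ_{-j}\Big|^2\Bigg]\ge0 .
\]
Hence $f$ is the spectral density of $\bZ$. For every finitely supported real sequence $\bv=(v_j)_{j\ge0}$,
\begin{equation}
\label{spectral}
\Big\|\sum_jv_j\tZ_{-j}\Big\|^2=\sum_{j,k}v_jv_k\gamma(j-k)=\int_{-\pi}^\pi\Big|\sum_jv_je^{ij\lambda}\Big|^2f(\lambda)\,d\lambda\le2\pi M_f\|\bv\|^2 .
\end{equation}
Together with \eqref{rho} and the triangle inequality in \eqref{density}, this gives
\begin{equation}
\label{chain}
\rho(H)\le2\pi M_f\le\gamma(0)+2\sum_{j=1}^\infty|\gamma(j)| .
\end{equation}
Now \eqref{bound f} follows from the first inequality in \eqref{bound rho}. \quad$\blacksquare$

\subsection{Proof of Theorem \ref{rank theorem}}

By the Cayley--Hamilton theorem, $X=\mathrm{span}\{A^j\bC:j\ge0\}$.

\medskip

\noindent{\bf (i)} By \eqref{series}, $\bW^\top\Gamma_{\bX}\bW=\gamma(0)\sum_{j\ge0}(\bW^\top A^j\bC)^2$. Since $\Gamma_{\bX}$ is positive semi-definite, the left side vanishes exactly on $\ker\Gamma_{\bX}$. The right side vanishes exactly on $X^\perp=\ker R(A,\bC)^\top$.

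\medskip

\noindent{\bf (ii)} Let $e_1,\ldots,e_r$ be an orthonormal basis of $S_0$. For any system that satisfies {\bf (S)}, formula \eqref{projection} gives
\begin{equation}
\label{basis}
\MC=\sum_{j=0}^\infty\frac{\|P_0\tZ_{-j}\|^2}{\gamma(0)}=\sum_{k=1}^r\sum_{j=0}^\infty\frac{\langle e_k,\tZ_{-j}\rangle^2}{\gamma(0)} .
\end{equation}
In the present case the variables $\tZ_{-j}/\sqrt{\gamma(0)}$ are orthonormal, and by \eqref{series} their closed span contains every $e_k$. By Parseval's identity each inner sum equals $1$, so $\MC=r$. Then \eqref{white} forces $\FC=0$.

\medskip

\noindent{\bf (iii)} The space $X$ contains $\bC$ and is invariant under $A$. Thus $\overline{F}$ is the restriction of $F$ to $X$, which is the equivariance relation. The unique bounded solution \eqref{series} lies in $X$, so $\overline{F}$ has the echo state property. By the Cayley--Hamilton theorem for $\overline{A}$, the columns of $R(\overline{A},\overline{\bC})$ span the same space as all the vectors $\overline{A}^{\,j}\overline{\bC}=A^j\bC$, namely $X$. This matrix therefore has full rank $r$, and {\bf (i)} applied to $\overline{F}$ shows that its state covariance matrix is invertible. \quad$\blacksquare$

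\subsection{Proof of Proposition \ref{sharp}}

\noindent{\bf (i)} Fix one of the vectors $e_k$ in \eqref{basis} and put $v_j:=\langle e_k,\tZ_{-j}\rangle$, $j\ge0$. It suffices to show that $\|\bv\|^2<2\pi M_f$, and we may assume that $\bv\ne0$. Since $\MC$ is finite, $\bv\in\ell^2$. By \eqref{spectral}, the series $Y:=\sum_jv_j\tZ_{-j}$ converges in $L^2$ and $\|Y\|^2=\int_{-\pi}^\pi|g|^2f\,d\lambda$, where $g(\lambda):=\sum_{j\ge0}v_je^{ij\lambda}$.

A non-zero function in the Hardy space $H^2$ has non-zero boundary values almost everywhere \cite[Theorem 17.18]{Rudin}, so $g\neq0$ almost everywhere. Also, $f$ is continuous and not constant, so $f<M_f$ on some interval. Consequently
\[
\|\bv\|^4=\langle e_k,Y\rangle^2\le\|Y\|^2<2\pi M_f\|\bv\|^2 .
\]

\medskip

\noindent{\bf (ii)} Let $0<\varepsilon<M_f$. As $f$ is even and continuous, the hypothesis provides a set $\Theta=-\Theta$ of $N$ distinct angles modulo $2\pi$ on which $f>M_f-\varepsilon$. For $0<c<1$, let $A$ be block diagonal, with $c$ times the plane rotation by $\theta$ for each pair $\pm\theta\in\Theta\setminus\{0,\pi\}$, and the scalar $c\cos\theta$ for each $\theta\in\Theta\cap\{0,\pi\}$. Let $\bC$ be the first coordinate vector in each block. Then $\sigma_{\max}(A)=c$, and by \eqref{series} the complexification of $S_0$ is spanned by the variables
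\[
Y_\theta:=\sum_{j\ge0}v^\theta_j\,\tZ_{-j},\qquad v^\theta_j:=\sqrt{1-c^2}\,c^je^{ij\theta},\qquad\theta\in\Theta .
\]
Let $V:\mathbb{C}^N\longrightarrow\ell^2$ have the unit vectors $\bv^\theta$ as columns. With $T$ the right shift on $\ell^2$, the bounded operator $H:=\gamma(0)I+\sum_{h\ge1}\gamma(h)(T^h+T^{*h})$ has entries $\gamma(j-k)$. The Gram matrix of the $Y_\theta$ is $V^*HV$, and $\E[\tZ_{-j}Y_\theta]=(H\bv^\theta)_j$. Whenever $V^*HV$ is invertible, \eqref{projection} therefore gives
\begin{equation}
\label{trace formula}
\gamma(0)\,\MC=\trace\left[(V^*HV)^{-1}(HV)^*(HV)\right].
\end{equation}

Now let $c\to1$. The off-diagonal entries $(1-c^2)/(1-c^2e^{i(\theta'-\theta)})$ of $V^*V$ tend to zero, so $V^*V\to I$. Moreover,
\[
T^{*h}\bv^\theta=c^he^{ih\theta}\bv^\theta\qquad\text{and}\qquad\|T^h\bv^\theta-e^{-ih\theta}\bv^\theta\|^2=2-2c^h .
\]
By dominated convergence, $HV-V\Lambda\to0$, where $\Lambda:=\mathrm{diag}(2\pi f(\theta))_{\theta\in\Theta}$ is invertible. Thus $V^*HV\to\Lambda$ and $(HV)^*(HV)\to\Lambda^2$, and \eqref{trace formula} yields
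\[
\gamma(0)\,\MC\longrightarrow\trace\Lambda>2\pi N(M_f-\varepsilon).
\]
Since $\varepsilon$ is arbitrary, the supremum is at least $2\pi NM_f/\gamma(0)$. The reverse inequality follows from \eqref{bound f}. \quad$\blacksquare$

\end{document}
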